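# Positive Definiteness of Jensen-Tsallis Kernels from Euler's Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Jensen-Tsallis kernels compare finite measures of finite Tsallis entropy, and interpolate between the Boolean, Jensen-Shannon, and linear kernels. Martins, Smith, Xing, Aguiar, and Figueiredo proved that the unnormalized kernel $\tilde k_q$ is positive definite for $q\in[0,2]$, and that the normalized kernel $k_q$ is positive definite for $q\in[0,1]$. We give a short, self-contained proof that applies Euler's Gamma integral twice, with exponents $2-q$ and $q$. One computation covers all $q\in(0,2)$, including the Shannon case, and the endpoints are immediate. No theory of negative definite kernels is needed. The same proof shows that $k_q$ is positive definite on the whole range $q\in[0,2]$. For every $q>2$, both kernels fail to be positive definite on probability distributions over three points.

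## 1. Introduction

Texts, images, and other structured objects are often summarized by histograms, which has motivated the design of kernels whose arguments are measures (Hein and Bousquet, 2005; Cuturi et al., 2005). Martins et al. (2009) built two such families from the Tsallis entropy of index $q$: the *weighted Jensen-Tsallis (JT) kernels* $\tilde k_q$ and $k_q$. Their main result (Proposition 27) is that, on finite measures of finite entropy, $\tilde k_q$ is positive definite for $q\in[0,2]$ and $k_q$ is positive definite for $q\in[0,1]$.

Their proof first shows that the entropy is negative definite, using theorems on powers of kernels from Berg et al. (1984). Other routes to this central step are known. Fuglede (2005) gave spectral representations for a related family of kernels. Briët and Harremoës (2009) used two integral formulae for $y^q$, one for $q<1$ and one for $q>1$. The underlying scalar kernel also occurs as the covariance of a Gaussian process (Lei and Nualart, 2009; Bardina and Es-Sebaiy, 2011; Lifshits and Volkova, 2015), where it is again computed range by range.

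The division at $q=1$ comes from representing the power $y^q$ itself. We work instead with the mixed derivative of the scalar kernel, which is $q(s+t)^{q-2}$ for every $q>0$. The factor that turns $\tilde k_q$ into $k_q$ is $(\omega_1+\omega_2)^{-q}$, where $\omega_1,\omega_2$ are the masses of the arguments. For $0<q<2$, both are negative powers of a sum, and Euler's integral separates the variables in any such power. This gives:

- A proof of the full result of Martins et al. (2009) from calculus and Tonelli's theorem, with no separate treatment of $q<1$, $q=1$, and $q>1$.
- Positive definiteness of $k_q$ for $q\in(1,2]$ as well, with no additional step.
- A counterexample on a three-point space for each $q>2$.

Section 2 defines the kernels. Section 3 contains the proof and compares it with earlier arguments, and Section 4 concludes. The counterexample, which the main proof does not use, is in Appendix A.

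## 2. Tsallis Entropies and Jensen-Tsallis Kernels

This section fixes notation. The definitions are those of Martins et al. (2009), without their topological assumptions on the sample space.

### 2.1 Entropies of Unnormalized Measures

Let $(\mathcal X,\mathscr M,\nu)$ be a $\sigma$-finite measure space. We identify a finite measure that is absolutely continuous with respect to $\nu$ with its density $f:\mathcal X\to[0,\infty)$. For $q\ge0$ and $y\ge 0$, put

$$
\varphi_q(y)=\frac{y-y^q}{q-1}\quad(q\ne1),\qquad \varphi_1(y)=-y\ln y,
$$

with the conventions $0\ln0=0$ and $0^0=0$. Thus $\varphi_q(0)=0$, and substitution gives

$$
\varphi_q(cy)=c^q\varphi_q(y)+y\,\varphi_q(c)\qquad(c>0,\ y\ge0). \tag{1}
$$

Let $M_q$ be the set of nonnegative integrable functions $f$ for which $\varphi_q\circ f$ is integrable. The *Tsallis entropy* of $f\in M_q$ is $S_q(f)=\int\varphi_q(f)\,d\nu$. If $f\in M_q$, then $f^q$ is integrable, and (1) shows that $cf\in M_q$ for all $c>0$.

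### 2.2 Weighted Kernels

**Definition 1 (weighted JT kernels)** *Let $f_1,f_2\in M_q$ have masses $\omega_i=\int f_i\,d\nu>0$. Put $p_i=f_i/\omega_i$, $\pi_i=\omega_i/(\omega_1+\omega_2)$, and $S_q(\pi)=\varphi_q(\pi_1)+\varphi_q(\pi_2)$. The JT $q$-difference is*

$$
T_q^\pi(p_1,p_2)=S_q(\pi_1p_1+\pi_2p_2)-\pi_1^qS_q(p_1)-\pi_2^qS_q(p_2),
$$

*and the kernels are*

$$
k_q(f_1,f_2)=S_q(\pi)-T_q^\pi(p_1,p_2),\qquad
\tilde k_q(f_1,f_2)=(\omega_1+\omega_2)^q\,k_q(f_1,f_2).
$$

*If either argument is the null measure, $\tilde k_q$ is zero and $k_q$ is left undefined.*

The finiteness of the entropy of the mixture is checked in the proof of Proposition 4.

**Definition 2** *A symmetric real function $K$ on $E\times E$ is positive definite (pd) if $\sum_{i,j}c_ic_jK(e_i,e_j)\ge0$ for every finite choice of points $e_i\in E$ and real coefficients $c_i$.*

## 3. Positive Definiteness of the Jensen-Tsallis Kernels

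We treat a kernel on numbers first, and then integrate it over $\mathcal X$. Both steps use Euler's integral in the form

$$
(s+t)^{-a}=\frac1{\Gamma(a)}\int_0^\infty e^{-us}\,e^{-ut}\,u^{a-1}\,du\qquad(a,s,t>0). \tag{2}
$$

This is the substitution $v=(s+t)u$ in the definition $\Gamma(a)=\int_0^\infty e^{-v}v^{a-1}dv$. All we need to know about $\Gamma(a)$ is that it is finite and positive.

### 3.1 The Scalar Kernel

For $y,z\ge0$, define

$$
\kappa_q(y,z)=\varphi_q(y)+\varphi_q(z)-\varphi_q(y+z).
$$

By (1), this kernel is homogeneous: $\kappa_q(cy,cz)=c^q\kappa_q(y,z)$ for $c>0$.

**Lemma 3** *For $q\in[0,2]$, the kernel $\kappa_q$ is pd on $[0,\infty)$.*

**Proof** At the endpoints, $\kappa_0(y,z)=\mathbf 1_{y>0}\mathbf 1_{z>0}$ and $\kappa_2(y,z)=2yz$, so the quadratic forms are squares.

Let $0<q<2$. The function $\varphi_q$ is continuous on $[0,\infty)$, vanishes at $0$, and satisfies $-\varphi_q''(y)=qy^{q-2}$ for $y>0$. Integrating in $t$ and then in $s$ therefore gives

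$$
\kappa_q(y,z)=q\int_0^y\!\!\int_0^z(s+t)^{q-2}\,dt\,ds. \tag{3}
$$

Insert (2) with $a=2-q$. The integrand is nonnegative, so Tonelli's theorem lets us integrate in $s$ and $t$ first:

$$
\kappa_q(y,z)=\frac{q}{\Gamma(2-q)}\int_0^\infty(1-e^{-uy})(1-e^{-uz})\,\frac{du}{u^{1+q}}. \tag{4}
$$

Hence

$$
\sum_{i,j}c_ic_j\kappa_q(y_i,y_j)=\frac{q}{\Gamma(2-q)}\int_0^\infty\Big(\sum_ic_i(1-e^{-uy_i})\Big)^2\frac{du}{u^{1+q}}\ \ge\ 0.\qquad\blacksquare
$$

### 3.2 Kernels on Measures

The next proposition is the main result. It contains Proposition 27 of Martins et al. (2009).

**Proposition 4** *For every $q\in[0,2]$, the kernel $\tilde k_q$ is pd on $M_q$, and the kernel $k_q$ is pd on $M_q\setminus\{0\}$.*

**Proof** Lemma 3 with coefficients $(1,\pm1)$, together with homogeneity, gives $2|\kappa_q(y,z)|\le\kappa_q(1,1)(y^q+z^q)$. Thus $\kappa_q(f_1,f_2)$ is integrable for $f_1,f_2\in M_q$. By the definition of $\kappa_q$, it follows that $f_1+f_2\in M_q$, so all entropies below are finite.

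Integrating (1) yields $S_q(\pi_ip_i)=\pi_i^qS_q(p_i)+\varphi_q(\pi_i)$. Definition 1 then reads

$$
k_q(f_1,f_2)=S_q(\pi_1p_1)+S_q(\pi_2p_2)-S_q(\pi_1p_1+\pi_2p_2)=\int\kappa_q(\pi_1p_1,\pi_2p_2)\,d\nu .
$$

Since $(\omega_1+\omega_2)\pi_ip_i=f_i$, homogeneity gives

$$
\tilde k_q(f_1,f_2)=\int\kappa_q(f_1,f_2)\,d\nu, \tag{5}
$$

which also holds when an argument is null. Applying Lemma 3 at each point of $\mathcal X$ and integrating shows that $\tilde k_q$ is pd.

On nonzero measures, $k_0=\tilde k_0$. For $q>0$, take $f_1,\dots,f_n\in M_q$ with masses $\omega_i>0$, and apply (2) with $a=q$ to $(\omega_i+\omega_j)^{-q}$:

$$
\sum_{i,j}c_ic_jk_q(f_i,f_j)=\frac1{\Gamma(q)}\int_0^\infty\Big[\sum_{i,j}(c_ie^{-u\omega_i})(c_je^{-u\omega_j})\,\tilde k_q(f_i,f_j)\Big]u^{q-1}\,du .
$$

The bracket is nonnegative for every $u$, because $\tilde k_q$ is pd. $\blacksquare$

**Remark 5** The negative definiteness of $S_q$ for $q\in[0,2]$, from which the original proof starts, now follows as a consequence. If $\sum_ic_i=0$, then (5) gives

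$$
\sum_{i,j}c_ic_jS_q(f_i+f_j)=-\sum_{i,j}c_ic_j\tilde k_q(f_i,f_j)\le0 .
$$

The range in Proposition 4 cannot be enlarged in general, as the next result shows. Its proof is in Appendix A.

**Proposition 6** *Let $q>2$, and let $\nu$ be the counting measure on a three-point set. Neither $\tilde k_q$ nor $k_q$ is pd on the probability distributions, even if the coefficients in Definition 2 are required to sum to zero.*

### 3.3 Relation to Earlier Proofs

Martins et al. (2009) also begin by rewriting $\tilde k_q$ as in (5). They then use five results quoted from Berg et al. (1984):

- the stability of nonnegative negative definite kernels under fractional powers, for $q<1$;
- the negative definiteness of $-(y+z)^q$, for $1<q\le2$;
- the correspondence between negative definite and pd kernels;
- the positive definiteness of $(y+z)^{-q}$, for $q\le1$;
- the Schur product theorem.

They obtain the case $q=1$ as a limit. Above, the two applications of (2) replace these five results and the limit.

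The closest argument in information theory is that of Briët and Harremoës (2009, Lemmas 1 and 2), for discrete probability distributions. They also start from Euler's integral, but integrate it twice in a single variable. This produces one formula for $y^q$ when $0<q<1$, and another, with a linear compensating term, when $1<q<2$. The case $q=1$ follows by continuity. Their conclusion is negative definiteness, which must still be converted into positive definiteness. In (3) we integrate once in each of two variables. This preserves the product $e^{-us}e^{-ut}$, so the square appears directly, with no compensating term and no change of sign at $q=1$.

Identity (4) itself is known. Up to a constant, it is the covariance formula of Lei and Nualart (2009) for $0<q<1$, extended to $1<q<2$ by Ruiz de Chávez and Tudor (2009) and Bardina and Bascompte (2010); see Bardina and Es-Sebaiy (2011, Proposition 2.2). Lifshits and Volkova (2015, Section 2.2) obtain it from the same two formulae for $y^q$, and list $q=1$ as a third case. For $q=1$, integrated exponentials and Tonelli's theorem are also used to prove the Jensen-Shannon triangle inequality in *Mathematical Foundations of Statistical Distances and Divergences* (2026, Proposition 5.16).

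Our two tools are classical. Studying a kernel through its mixed derivative goes back at least to Horn (1969), and is standard for covariance functions (Kruk et al., 2007). Formula (2) is the usual proof that positive entrywise powers of Cauchy matrices are pd (Bhatia, 2006). What we contribute is their combination, which gives (4) in one step for all $0<q<2$ and handles the normalization with the same formula.

## 4. Conclusions

Both weighted JT kernels are positive definite for $q\in[0,2]$, on finite measures of finite Tsallis entropy (nonzero ones, in the case of $k_q$). The proof applies Euler's integral once to the second derivative of the entropy and once to the normalizing factor. It shows that the Shannon case needs no special argument, and that the earlier restriction of $k_q$ to $q\le1$ can be dropped. The restriction $q\le2$ is already necessary on a three-point space.

## Appendix A. Proof of Proposition 6

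**Proof** On a finite space all entropies are finite, and the derivations of (3) and (5) remain valid for $q>2$. On probability distributions $k_q=2^{-q}\tilde k_q$, so it suffices to treat $\tilde k_q$.

For $y\in[0,1]$, let $a_y=(y,0,1-y)$ and $b_y=(0,y,1-y)$. By (5),

$$
\tilde k_q(a_y,a_z)-\tilde k_q(a_y,b_z)-\tilde k_q(b_y,a_z)+\tilde k_q(b_y,b_z)=2\kappa_q(y,z).
$$

Put $A=\kappa_q(1,1)>0$ and let $0<\varepsilon<1$. Homogeneity gives $\kappa_q(\varepsilon,\varepsilon)=A\varepsilon^q$. Since $(s+t)^{q-2}\ge t^{q-2}$, Equation (3) gives $\kappa_q(\varepsilon,1)\ge q\varepsilon/(q-1)\ge\varepsilon$.

Assign the coefficients $A,-A,-\varepsilon,\varepsilon$, which sum to zero, to the distributions $a_\varepsilon,b_\varepsilon,a_1,b_1$. The quadratic form equals

$$
2\big[A^2\kappa_q(\varepsilon,\varepsilon)-2A\varepsilon\,\kappa_q(\varepsilon,1)+\varepsilon^2A\big]\ \le\ 2A\varepsilon^2\big(A^2\varepsilon^{q-2}-1\big),
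$$

which is negative for small $\varepsilon$. $\blacksquare$

Related counterexamples for the JT divergence on two points, for $2<q<3$ and $q>7/2$, were given by Briët and Harremoës (2009).
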